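# Near-Linear Approximation Barriers for Planar Clutter Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Yu proved that it is NP-hard to minimize the travel of a mobile robot that carries $n$ non-overlapping objects, one by one, through a single exit. We study how well this problem can be approximated when objects are lifted at designated handles and carried clear of all obstacles. Given a constant-factor planner for single trips, we obtain ratio $O(n/\log n)$ in polynomial time. Under the Exponential Time Hypothesis (ETH), this order is optimal for a rectangular robot of aspect ratio above $\sqrt2$ moving among static obstacles. For a disc robot whose arm reaches any positive distance beyond its base, ratio $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even for axis-parallel rectangles in an obstacle-free room. In that setting, ETH also excludes ratio $n/(\log n)^{K\log\log n}$ for some constant $K$, and exact solution in time $2^{o(n)}$.

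## 1 Introduction

In the clutter removal problem (CRP), a mobile manipulator must take $n$ objects out of a bounded workspace, one per trip, while traveling as little as possible. Every removal may open new routes, so the order matters. Tang and Yu [1] introduced the problem and proved it NP-hard even with one exit and no overlap between objects. They also gave an $O(n2^n)$ dynamic program and found greedy removal to be nearly optimal on random scenes. This leaves open what an efficient algorithm can guarantee in the worst case. Like [1], we treat only the sequencing question and leave perception and non-prehensile manipulation aside.

The closest later work, by Tang, Han and Yu [2], extends NP-hardness to several robots. We know of no earlier approximation guarantee for CRP, and of no lower bound on the ratio that grows with $n$. Planning among movable obstacles [3] and optimal tabletop rearrangement [4] are also intractable, but have different objectives.

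*Assembly sequencing* is closer in method. Goldwasser and Motwani [5] proved inapproximability there by realizing AND/OR constraints geometrically, and we follow the same plan. The underlying combinatorial problem is *minimum monotone satisfying assignment* [5, 6, 7]; see [8] for recent parameterized results. We build the gap instances we need from three known ideas: dispersers, which Umans [9] used to amplify gaps in minimization problems; hashing inside a monotone circuit, as in Marx [10]; and self-composition, as in Alekhnovich et al. [6].

This paper makes three contributions. First, for a rectangular base of aspect ratio above $\sqrt2$ among static obstacles, ETH rules out ratio $o(n/\log n)$ in polynomial time (Theorem 1). Second, ratio $O(n/\log n)$ is achievable for a single exit whenever single trips can be planned within a constant factor (Theorem 2). The hard instances admit such a planner, so the two bounds match. Third, for a disc base with positive reach, ratio $n^{1-\varepsilon}$ is NP-hard with one exit, rectangular objects and no static obstacles (Theorem 3). The same construction shows, under ETH, that the exponent in the dynamic program of [1] must be linear in $n$.

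Section 2 fixes the model and Section 3 collects the tools. Section 4 proves the lower bound for a rectangular base, Section 5 gives the algorithms, and Section 6 concludes. The Appendix treats the disc base.

## 2 The Clutter Removal Problem

A polygonal workspace $\mathcal W$ contains a set $O$ of $n$ objects and possibly static obstacles. An instance is *planar* if the objects have disjoint footprints. The robot's base translates and rotates freely in $\mathcal W$, and its interior must avoid the static obstacles and the remaining objects. Cost is the distance traveled by the center of the base.

As in the hardness proofs of [1], objects are grasped at designated *handles*, and the robot can transport large objects. We make this precise as follows. A handle is a point of an object. A robot with *reach* $\rho\ge0$ can lift an object when one of its handles is within distance $\rho$ of the base. The arm and the lifted object pass above the scene and cause no collisions. The shape of the base and the reach are fixed, with rational dimensions.

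Unless stated otherwise there is one exit, with a *home* placement of the base. A *trip* leaves home, lifts one object, and brings it home. Let $c(o\mid S)$ be the infimum length of a trip for $o$ after the set $S$ has been removed, or $\infty$ if there is no such trip. Then

$$\mathrm{OPT}=\min_{(o_1,\dots,o_n)}\ \sum_{i=1}^n c(o_i\mid\{o_1,\dots,o_{i-1}\}),$$

where the minimum is over all orderings of $O$. We consider feasible instances only.

The sequencing algorithms of [1] obtain trip costs from a motion planning subroutine, and so do ours. A *$\lambda$-planner* takes $o$ and $S$ and, in polynomial time, returns a trip of length at most $\lambda c(o\mid S)$ or reports that none exists. Running times refer to the size of the whole instance, and approximation ratios to the number $n$ of objects. Logarithms are binary.

## 3 Preliminary Structural Analysis

### 3.1 Monotonicity

Tang and Yu observed that removals never destroy feasibility. We need a quantitative form. Fix an optimal order, and let $c^*(o)$ be the cost of $o$ in it.

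**Proposition 1.** *For every $S\subsetneq O$, some $o\notin S$ has $c(o\mid S)\le c^*(o)$.*

*Proof.* Take the first object $o$ of the optimal order that is not in $S$. All its predecessors are in $S$, so every trip available for $o$ in the optimal order is available now. ∎

### 3.2 Common Tools

A 3-CNF formula has *size* $m$ if it has at most $m$ variables and at most $m$ clauses. By the sparsification lemma [11], ETH gives a $\gamma>0$ such that satisfiability of these formulas cannot be decided in time $O(2^{\gamma m})$.

A *monotone circuit* $C$ has input nodes, binary AND and OR gates, and one output node. A set $X$ of inputs *satisfies* $C$ if the output is 1 when exactly the inputs in $X$ are 1. Let $\mu(C)\ge1$ be the least size of a satisfying set. The same notation applies to monotone formulas. In constructions we also use constants and larger fan-in, which are then eliminated in the usual way.

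A map $E:\{0,1\}^m\times[D]\to\{0,1\}^q$ is a *$k$-extractor* if, for every source $U$ of min-entropy at least $k$ and an independent uniform seed $y$, the output $E(U,y)$ is within statistical distance $1/4$ of uniform. Discarding output bits preserves this property. We use two published polynomial-time constructions.

- **(E1)** For each fixed $\delta\in(0,1)$ and all large $m$, there is a $\delta m$-extractor with $D=O(m)$ and $q\ge\delta m/2$ (Zuckerman [12]).
- **(E2)** For all $k\le m$, there is a $k$-extractor with $D=m^{O(1)}$ and $q\ge k/2$ (Guruswami, Umans and Vadhan [13]).

Identify $\{0,1\}^q$ with $[M]$, where $M=2^q$, and put $\Gamma(u)=\{E(u,y):y\in[D]\}$. A set $X\subseteq[M]$ *covers* $u$ if $\Gamma(u)\subseteq X$. We read strings as integers, with bit $i$ having weight $2^{i-1}$. Let $\mathcal P$ be the set of the first $mM^4$ primes. Each of them is at most $m^2M^8$.

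**Lemma 1.** *Suppose that $E$ is a $(2\log M)$-extractor, or that $M^2\ge2^m$. For every $X\subseteq[M]$ with $|X|\le M/2$, there is a $p\in\mathcal P$ modulo which the strings covered by $X$ are pairwise distinct.*

*Proof.* At most $M^2$ strings are covered. This is trivial if $M^2\ge2^m$. Otherwise, a larger covered set would give a source of min-entropy above $2\log M$ whose output always lies in $X$. That output is at distance at least $1/2$ from uniform, a contradiction.

There are thus fewer than $M^4$ nonzero differences of covered strings, each with at most $m$ prime factors. Some $p\in\mathcal P$ divides none of them. ∎

## 4 Hardness of Approximate Clutter Removal

In this section the base is a $1\times a$ rectangle with $a>\sqrt2$, and the reach is any $\rho\ge0$. We first construct monotone formulas with a large gap in $\mu$. We then build such a formula into the static obstacles, using only one object per input.

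### 4.1 Monotone Formulas with a Large Gap

**Lemma 2.** *Fix an integer $s\ge2$. Let $\varphi$ be a 3-CNF formula of size $m$, where $m$ is a sufficiently large multiple of $s^2$. In time $2^{O(m/s)}$, with an absolute implied constant, one can construct a monotone formula $F$ on $M=2^{m/s^2}$ inputs such that:*

- *if $\varphi$ is satisfiable, then $\mu(F)\le K_s\log M$, where $K_s$ depends only on $s$;*
- *otherwise, $\mu(F)>M/2$.*

*Proof.* Apply (E1) with $\delta=2/s^2$. This gives a $(2\log M)$-extractor with range $[M]$ and $D=O_s(m)$.

Split the clauses into $s$ groups of at most $m/s$ clauses. Let $A_i\subseteq\{0,1\}^m$ consist of the assignments that satisfy group $i$ and are zero on all variables absent from that group. Then $|A_i|\le2^{3m/s}$. Call $u\in A_i$ and $v\in A_j$ *compatible* if they agree on the variables occurring in both groups. Define

$$F_0=\bigwedge_{p\in\mathcal P}\ \bigvee_{(r_1,\dots,r_s)\in\mathbb Z_p^s}\ \bigwedge_{i<j}\ \bigvee_{\substack{u\in A_i,\ v\in A_j\text{ compatible}\\ u\equiv r_i,\ v\equiv r_j\ (\mathrm{mod}\ p)}}\ \bigwedge_{z\in\Gamma(u)\cup\Gamma(v)}x_z,$$

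and let $F=F_0\vee(x_1\wedge\dots\wedge x_M)$. The number of leaves of $F_0$ is at most

$$mM^4\cdot(m^2M^8)^s\cdot s^2\cdot2^{6m/s}\cdot2D\ \le\ 2^{17m/s}$$

for large $m$. This gives the time bound.

If $\varphi$ is satisfiable, restrict a satisfying assignment to the groups to obtain strings $u_i\in A_i$. The set $X=\bigcup_i\Gamma(u_i)$ satisfies $F_0$, by taking $r_i=u_i\bmod p$ for each $p$. Its size is at most $sD=O_s(\log M)$.

Conversely, let $X$ satisfy $F$ with $|X|\le M/2$. Then $X$ satisfies $F_0$. Take $p$ from Lemma 1 and a tuple $(r_1,\dots,r_s)$ whose term for this $p$ is true. Each pair $i<j$ supplies compatible covered strings with residues $r_i$ and $r_j$. Only one covered string has residue $r_i$, so all pairs involving $i$ supply the same $u_i\in A_i$. The strings $u_1,\dots,u_s$ are pairwise compatible, and so they combine into an assignment satisfying $\varphi$. ∎

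### 4.2 The Crossing Gadget

Choose a rational $\eta\in(0,1/10)$ so small that $w=1+\eta$ satisfies

$$a-2\eta>\sqrt2\,w,\qquad \sqrt2\,(1-2\eta)>w. \tag{1}$$

Put $\sigma=100(a+\rho)$. The space not occupied by static obstacles will consist of three kinds of pieces:

- straight axis-parallel *corridors* of width $w$, where the centerlines of distinct parallel corridors are at least $\sigma$ apart;
- axis-parallel *turning squares* of side $2a$, in which the base can rotate in place;
- horizontal *slits* of width $\eta$, which run across vertical corridors along the line $y=0$, far from all horizontal corridors and squares.

A *crossing* is an intersection of two corridors that has no turning square.

The *core* of the base is the concentric $(1-2\eta)\times(a-2\eta)$ rectangle. The disc of radius $\eta$ about any core point lies in the base, and its vertical diameter does not fit in a slit. So the core always lies in the union of the corridors and squares. The next lemma says that the robot cannot turn at a crossing.

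**Lemma 3.** *During a motion in which the core meets no turning square, there is one corridor that the core meets at all times.*

*Proof.* The core has diameter less than $2a$. At any moment it therefore lies in the union of one horizontal and one vertical strip of width $w$. Translate these to $|y|\le w/2$ and $|x|\le w/2$.

We claim that the long axis of the core is never diagonal. By symmetry, suppose it has slope 1. The line $y=x+t$ meets each strip in a segment of length $\sqrt2\,w$. The two segments coincide if $t=0$ and are disjoint if $|t|>w$. The lengthwise chords of the core lie on such lines, with $t$ ranging over an interval of length $\sqrt2(1-2\eta)>w$. This interval contains either $0$ or a value with $|t|>w$. The corresponding chord has length at most $\sqrt2\,w$, contradicting (1).

By continuity, the long axis stays closer to one coordinate direction throughout the motion, say the horizontal. The horizontal extent of the core then exceeds $(a-2\eta)/\sqrt2>w$. Hence the core always meets a horizontal corridor, and by continuity it is always the same one. ∎

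### 4.3 Reducing Monotone Formulas to Clutter Removal

Let $F$ be a monotone formula on $n$ inputs. Convert it to a two-terminal network: a leaf becomes an edge labeled by its input, AND becomes series composition, and OR becomes parallel composition. Number the vertices so that the terminals are 1 and 2. A set $X$ satisfies $F$ exactly when the edges with labels in $X$ connect 1 to 2.

Give the inputs $z=1,\dots,n$ consecutive blocks of columns $x=j\sigma$, for $j=1,\dots,J$. The block of $z$ has one *service column*, followed by two columns for each edge labeled $z$. The instance has the following parts.

- **Rows.** Vertex $v$ is a horizontal corridor along $y=v\sigma$, from $x=0$ to $x=(J+1)\sigma$. Row 1 continues to the exit, with home centered at $((J+2)\sigma,\sigma)$.
- **Edges.** An edge $uv$ with columns $j,j+1$ consists of three corridors joining $(j\sigma,u\sigma)$, $(j\sigma,-\sigma)$, $((j+1)\sigma,-\sigma)$ and $((j+1)\sigma,v\sigma)$ in this order. Turning squares are centered at these four points.
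- **Service corridors.** Each service column carries a corridor from a turning square on row 2 down to $y=-1$.
- **Objects.** Object $o_z$ is a horizontal rectangle of thickness $\eta/2$ centered on $y=0$. It extends across all vertical corridors in the block of $z$, lying in slits between them. Its only handle is on its upper edge, on the centerline of the service corridor.
- **Detour.** Rows 1 and 2 are extended left to $x=-\Lambda$, where two turning squares and a vertical corridor join them.

The rest of the workspace is static obstacle. Let $T$ be the total length of all centerlines, excluding the two leftward extensions, and set $\Lambda=nT$. The construction takes time polynomial in $n$ and the size of $F$.

**Lemma 4.** *The instance satisfies $2\Lambda\,\mu(F)\le\mathrm{OPT}\le6\Lambda\,\mu(F)$. Instances of this form admit a 2-planner.*

*Proof.* Define the *corridor graph* on the centers of the turning squares, the home point and the handle positions. Join two nodes if they are consecutive on a corridor and no remaining object lies between them. The robot can follow any walk in this graph by driving along centerlines and rotating in the squares, stopping when it touches the handle it wants.

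Conversely, every trip yields a walk in this graph. Say that the robot *visits* a square when its core meets it, and visits a handle when it lifts there. By Lemma 3, the robot follows one corridor between successive visits to different nodes. It cannot pass a remaining object on the way, since its center would have to cross $y=0$ inside that corridor. When it lifts $o_z$, the only corridor near enough to meet the core is the service corridor of $z$.

At a visit, the center is within $3(a+\rho)$ of the node. Distinct nodes are more than $\sigma/2$ apart. So the trip is at least half as long as its walk, and shortest paths in the corridor graph give a 2-planner.

For the lower bound, note that each of the first $\mu(F)$ trips begins with a removed set that does not satisfy $F$. Rows 1 and 2 are then connected in the corridor graph only by the detour. All service corridors are attached to row 2, so each of these trips visits the squares at $x=-\Lambda$ and costs at least $2\Lambda$.

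For the upper bound, remove a minimum satisfying set by way of the detour, at cost at most $4\Lambda+2T$ per object. This connects rows 1 and 2 through the network, and each remaining object costs at most $2T$. The total is at most $4\Lambda\mu(F)+2nT\le6\Lambda\mu(F)$. ∎

**Theorem 1.** *Assume ETH. Fix a $1\times a$ base with $a>\sqrt2$ and any reach $\rho\ge0$. No polynomial-time algorithm approximates single-exit planar CRP with static obstacles within a factor $o(n/\log n)$. This holds even on instances that admit a 2-planner and whose objects are axis-parallel rectangles with one handle each.*

*Proof.* Suppose such an algorithm exists. Given $\varphi$, round its size $m$ up to a multiple of $s^2$, apply Lemma 2, build the instance above with $n=M$ objects, and run the algorithm. This takes time $2^{O(m/s)}$, with an implied constant independent of $s$. Fix $s$ so large that the time is $O(2^{\gamma m})$.

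If $\varphi$ is satisfiable, Lemma 4 gives $\mathrm{OPT}\le6K_s\Lambda\log n$, so the returned plan costs $o(n)\cdot\Lambda$. Otherwise every plan costs more than $n\Lambda$. For large $m$ this decides satisfiability, contradicting ETH. ∎

**Remark.** The static obstacles in this proof have $n^{O(s)}$ corners. In the Appendix there are no static obstacles, and the whole scene has $O(n)$ corners.

## 5 Approximation Algorithms for CRP

The results of this section use only monotonicity and a $\lambda$-planner. They hold for any shapes of base and objects.

### 5.1 Single Exit: The Greedy Guarantee

The greedy algorithm of [1] repeatedly executes the cheapest trip offered by the planner.

**Proposition 2.** *The greedy plan costs at most $\lambda n\cdot\mathrm{OPT}$.*

*Proof.* By Proposition 1, at each step the planner offers, for some remaining $o$, a trip of length at most $\lambda c^*(o)\le\lambda\,\mathrm{OPT}$. ∎

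The linear factor can occur. Apply Section 4.3 to $F=x_{n-1}\wedge x_n$, viewed as a formula on $n$ inputs. With the planner of Lemma 4, greedy removes the objects from left to right and uses the detour on every trip. It pays at least $2n\Lambda$, while $\mathrm{OPT}\le6\Lambda$.

### 5.2 Single Exit: Enumerating Budgets

Grouping items to trade accuracy for time is a known device in exponential-time approximation [14]. Here the cost of an item depends on the order, so we guess one budget per group and let monotonicity supply the order.

**Theorem 2.** *Given a $\lambda$-planner and an integer $1\le b\le n$, single-exit CRP can be approximated within $2\lambda\lceil n/b\rceil$ using $O(16^bn^2\log(2\lambda n))$ planner calls. For constant $\lambda$, taking $b=\lceil\log n\rceil$ gives ratio $O(n/\log n)$ in polynomial time.*

*Proof.* Let $G$ be the greedy cost; we may assume $G>0$. Partition $O$ arbitrarily into nonempty groups $O_1,\dots,O_b$ of size at most $\lceil n/b\rceil$. Enumerate

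- every $U=G/2^i$ with $0\le i\le\lceil\log(\lambda n)\rceil$, and
- every vector $(h_1,\dots,h_b)$ of nonnegative integers with sum at most $3b$.

There are $\binom{4b}{b}\le16^b$ such vectors. For each choice, give every object of $O_j$ the budget $\lambda h_jU/b$. Starting from the full scene, repeatedly remove any object whose planned trip is within its budget, until none qualifies. Each run uses $O(n^2)$ calls. Return the cheapest run that removes everything.

By Proposition 2, some enumerated $U$ satisfies $\mathrm{OPT}/2<U\le\mathrm{OPT}$. Put $\tau_j=\max_{o\in O_j}c^*(o)$, so that $\sum_j\tau_j\le\mathrm{OPT}$. The vector $h_j=\lceil b\tau_j/U\rceil$ has sum at most $b\cdot\mathrm{OPT}/U+b<3b$, so it is enumerated. In its run, every object $o$ has budget at least $\lambda c^*(o)$. By Proposition 1, the run removes everything. Its cost is at most

$$\lambda\lceil n/b\rceil\sum_j(\tau_j+U/b)\ \le\ 2\lambda\lceil n/b\rceil\,\mathrm{OPT}.\qquad∎$$

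Theorems 1 and 2 together give the threshold.

**Corollary 1.** *Assume ETH, and fix a rectangular base of aspect ratio above $\sqrt2$. For single-exit planar CRP with static obstacles and a constant-factor planner, ratio $O(n/\log n)$ is achievable in polynomial time and ratio $o(n/\log n)$ is not.*

## 6 Conclusion and Discussion

Tang and Yu showed that exact optimality is out of reach for planar CRP. We have shown that, under ETH and for an elongated base among static obstacles, polynomial time improves on the worst-case ratio of greedy removal by a logarithmic factor and no more. For a disc base with positive reach, no ratio $n^{1-\varepsilon}$ is possible unless P = NP. In these settings, the near-optimality observed on random scenes in [1] cannot be turned into a worst-case guarantee.

Two questions remain. For the disc, our ETH bound falls short of $n/\log n$ by a factor $(\log n)^{O(\log\log n)}$. Also, neither reduction applies to a disc that must touch the handle it grasps, since we use either an elongated base or positive reach to let dependencies cross.

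## Appendix: Hardness of Approximate Clutter Removal with a Disc Base

The base is now a disc of radius 1, and the reach is any fixed $\rho>0$. A disc can turn at a crossing, so gates must be built from objects. We therefore need circuits whose gap is large compared with their total size.

### A.1 Monotone Circuits with a Large Gap

**Lemma 5.** *There is an integer $k\ge1$ with the following property. Given a 3-CNF formula $\varphi$ of size $m\ge2$ and a power of two $M\ge m$, one can construct in time $M^{O(1)}$ a monotone circuit $B_M$ with $M$ inputs and at most $M^k$ nodes. It satisfies $\mu(B_M)\le m^k$ if $\varphi$ is satisfiable, and $\mu(B_M)>M/2$ otherwise.*

*Proof.* Let $E$ be a $(2\log M)$-extractor with range $[M]$ from (E2). If $M^2\ge2^m$, use a constant map with $D=1$ instead. The circuit extends covered prefixes one bit at a time and stores them in a hash table.

A *register* has $2m$ wires, indexed by $(j,e)\in[m]\times\{0,1\}$. It *contains* $u\in\{0,1\}^m$ if all wires $(j,u_j)$ are 1. It *holds* $u$ if, in addition, all other wires are 0. It is *empty* if every wire is 0.

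Any polynomial-time predicate $f$ of $u$ has a polynomial-size monotone circuit $f^+$ that returns $f(u)$ on a register holding $u$, and 0 on an empty register. To obtain it, push the negations in a circuit for $f$ to the inputs, read the literals from the register, and AND the result with the OR of all wires.

Write $u^{i,b}$ for $u$ with bit $i$ set to $b$. For each $p\in\mathcal P$ we build registers $R^p_{i,r}$, for $0\le i\le m$ and $r\in\mathbb Z_p$. The register $R^p_{0,0}$ holds $0^m$, and the other registers at level 0 are empty. For $i\ge1$ and $b\in\{0,1\}$, let

$$Z^p_{i,r,b}=\bigwedge_{y\in[D]}\ \bigvee_{z\in[M]}\Big(x_z\wedge[E(u^{i,b},y)=z]^+(R^p_{i-1,r})\Big),$$

where brackets denote a predicate of $u$. Let $V^p_{i,r,b}$ be the register whose wire $(j,e)$ is

$$Z^p_{i,r,b}\wedge[(u^{i,b})_j=e]^+(R^p_{i-1,r}).$$

Finally, let $R^p_{i,r}$ be the wirewise OR of $V^p_{i,r,0}$ and $V^p_{i,\,r-2^{i-1},\,1}$. The definitions give the first two facts below, and monotonicity gives the third.

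1. If $R^p_{i-1,r}$ is empty, so is $V^p_{i,r,b}$.
2. If $R^p_{i-1,r}$ holds $u$, then $V^p_{i,r,b}$ holds $u^{i,b}$ when that string is covered, and is empty otherwise.
3. If $R^p_{i-1,r}$ contains $u$ and $u^{i,b}$ is covered, then $V^p_{i,r,b}$ contains $u^{i,b}$.

The circuit is

$$B_M=\Big(\bigwedge_{p\in\mathcal P}\ \bigvee_{r\in\mathbb Z_p}\varphi^+(R^p_{m,r})\Big)\vee(x_1\wedge\dots\wedge x_M),$$

and it has size $M^{O(1)}$.

Suppose that $\alpha$ satisfies $\varphi$. Put $\alpha^{(i)}=\alpha_1\cdots\alpha_i0^{m-i}$ and $X=\bigcup_{i=1}^m\Gamma(\alpha^{(i)})$. By fact 3 and induction, $R^p_{i,r}$ contains $\alpha^{(i)}$ for $r=\alpha^{(i)}\bmod p$. So $X$ satisfies $B_M$, and $|X|\le mD=m^{O(1)}$.

Suppose instead that $\varphi$ is unsatisfiable and $|X|\le M/2$. Take $p$ from Lemma 1. We claim that each $R^p_{i,r}$ is either empty or holds a string of residue $r$ that is zero beyond position $i$. This is true for $i=0$. For $i\ge1$, facts 1 and 2 show that each of the two registers merged into $R^p_{i,r}$ is empty or holds a *covered* string of this kind. At most one covered string has residue $r$, so the claim follows. Hence $\varphi^+(R^p_{m,r})=0$ for all $r$, and $X$ does not satisfy $B_M$. ∎

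Composition removes the polynomial overhead in size.

**Lemma 6.** *There is a constant $d$ with the following property. Given $\varphi$ of size $m\ge2$, where $m$ is a power of two, and an integer $\kappa\ge1$, one can construct a monotone circuit $C$ with $N$ nodes in time $N^{O(1)}$, where $m^{2^\kappa}\le N\le m^{d2^\kappa}$. It satisfies $\mu(C)\le m^{d\kappa}$ if $\varphi$ is satisfiable, and $\mu(C)\ge N/m^{d\kappa}$ otherwise.*

*Proof.* Put $t=2k\kappa$. Let $M_1\le\dots\le M_t$ list each of $m,m^2,m^4,\dots,m^{2^{\kappa-1}}$ exactly $2k$ times, and let $P_i=M_1\cdots M_i$. Set $C_1=B_{M_1}$. Obtain $C_i$ from $B_{M_i}$ by replacing each input with a separate copy of $C_{i-1}$. The copies have disjoint inputs, so $\mu(C_t)=\prod_i\mu(B_{M_i})$. This is at most $m^{kt}$ if $\varphi$ is satisfiable, and at least $P_t/2^t$ otherwise.

The sizes satisfy $|C_i|\le M_i^k+M_i|C_{i-1}|$, and hence

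$$|C_t|\le P_t\sum_{i=1}^tM_i^k/P_i.$$

A term with $M_i=m$ is at most $m^k$. Every other term is at most 1, because $P_i$ includes $2k$ factors equal to $\sqrt{M_i}$. Pad $C_t$ with unused inputs to exactly $N=tm^kP_t$ nodes. Since $P_t=m^{2k(2^\kappa-1)}$, all the bounds hold for a large enough $d$. ∎

### A.2 Gadget Design

Let $C$ be any monotone circuit, with nodes $1,\dots,N$ in topological order. We use one *block* per node, one *bar* per input or OR gate, two bars per AND gate, and one *cap*. The number $n$ of objects thus satisfies $N\le n\le4N$. Put

$$\ell=\rho+3,\qquad H=\min(\rho,1),\qquad \delta=\frac{H}{6N+6},\qquad \xi_g=4\ell g,$$

$$T=30\ell N,\qquad Q=2nT,\qquad \Lambda=nT+1+\rho.$$

The room is $[-\Lambda-2,\ \xi_N+3\ell]\times[-\ell-5,\ 4]$. The exit is in the lower wall, with home centered at $(0,-\ell-4)$. *Station $g$* is the segment $\{\xi_g\}\times[-2,H]$. The objects are the following pairwise disjoint rectangles.

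- **Blocks.** Block $g$ is $[\xi_g-\ell,\ \xi_g+\ell]\times[-\ell-2,\ (6g+4)\delta-2]$. Its handle is the midpoint of its upper edge, which lies on station $g$.
- **Bars.** The first bar of $g$ has vertical range $[6g\delta,(6g+1)\delta]$. The second, if any, has range $[(6g+2)\delta,(6g+3)\delta]$. Bars of $g$ end at $x=\xi_g+\ell$. They begin at $x=-\Lambda$ if $g$ is an input, and at $x=0$ otherwise.
- **Cap.** The cap is $[0,\ \xi_N+\ell]\times[H,3]$. Its handle is the top point of the station of the output node.

The handles of the bars lie on their horizontal midlines and encode the wiring.

- The bar of an OR gate with predecessors $f,f'$ has handles on stations $f$ and $f'$.
- An AND gate with predecessors $f,f'$ has one bar with a handle on station $f$, and one with a handle on station $f'$.
- The bar of an input $g$ has a handle on station $g$ and a *remote* handle at its left end.

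```
          ###########################o###     cap
          -----o----------o--------------     bar of gate 3 = 1 OR 2
o-- ... ------------------o---                bar of input 2
o-- ... -------o---
            +--o--+    +--o--+    +--o--+
            |  1  |    |  2  |    |  3  |     blocks
            +-----+    +-----+    +-----+
        exit
```

*Fig. 1. The instance for one OR gate, not to scale. Handles are marked `o`.*

**Lemma 7.**

1. *While the cap, block $g$ and some bar of $g$ are present, no point of station $g$ is within reach.*
2. *Once all bars of $g$ are gone, every handle on station $g$ can be used by a trip of length at most $T$.*
3. *Once the cap is gone, every bar can be removed by a trip of length at most $T$.*
4. *A trip using a remote handle costs at least $Q$. Such a trip of length at most $Q+T$ is always available.*

*Proof.* A point is within reach exactly when it is within $1+\rho$ of the center.

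(1) A center $(x,y)$ within $1+\rho$ of station $g$ has $|x-\xi_g|<\ell$ and $y>-\ell-2$. The vertical line through it meets the block, the bar and the cap. Above the bottom of the block, its free intervals have length at most $2-2\delta$ below the bar, less than 1 between bar and cap, and 1 above the cap. None can contain the vertical diameter of the base.

(2) Drive right to $x=\xi_g+2\ell$, up to $y=(6g+5)\delta-1$, and left to $x=\xi_g$. The first leg passes below all blocks, the second passes beside them, and the third clears block $g$ by $\delta$. Bars of earlier nodes end at or before $x=\xi_g-3\ell$. Bars of later nodes and the cap lie at height at least $(6g+6)\delta$, above the base. At the end, all of station $g$ is within $1+H\le1+\rho$ of the center.

(3) Drive right to $x=\xi_N+2\ell$, up to $y=H+1$, and left above all the bars. Every bar has a handle on some station, at a height in $[0,H]$. The center passes within $1+H$ of it.

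In (2) and (3), the one-way length is at most $2(\xi_N+2\ell)+\ell+6\le T/2$.

(4) The center must reach $x\le-\Lambda+1+\rho=-nT$ and return, which costs at least $Q$. Driving left to $x=-\Lambda$ and up to $y=-1$ brings every remote handle within reach. This round trip costs $2(\Lambda+\ell+3)\le Q+T$. ∎

### A.3 Hardness Proof

**Lemma 8.** *The instance satisfies $\mu(C)\,Q\le\mathrm{OPT}\le(\mu(C)+\tfrac12)\,Q$.*

*Proof.* For the upper bound, take a minimum satisfying set and remove its bars by their remote handles. Then process the true gates in topological order. By Lemma 7(2), their bars can be lifted at the stations of their true predecessors. The output is true, so the cap can be removed next. Finish with the remaining bars, by Lemma 7(3), and the blocks, by Lemma 7(2). The cost is at most $\mu(C)Q+nT$.

For the lower bound, take any plan, and let $X$ be the set of inputs whose bars it lifts by remote handles. We claim that if the plan lifts at station $g$ no later than it lifts the cap, then $g$ is true under $X$.

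We use induction on time. Consider the first lift at station $g$. Just before it the cap is present. So is block $g$, whose only handle is on this station. By Lemma 7(1), all bars of $g$ are already gone.

- If $g$ is an input, its bar was not lifted at station $g$, so $g\in X$.
- If $g$ is an OR gate, the station of some predecessor was used earlier, so that predecessor is true.
- If $g$ is an AND gate, the stations of both predecessors were used earlier, so both are true.

This proves the claim. The cap is lifted at the station of the output, so $X$ satisfies $C$. By Lemma 7(4), the plan costs at least $|X|\,Q\ge\mu(C)\,Q$. ∎

**Theorem 3.** *Fix a disc base and any reach $\rho>0$. Consider single-exit planar CRP in a rectangular room without static obstacles, where the objects are axis-parallel rectangles with at most two handles each.*

1. *For every $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard.*
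2. *There is a constant $K$ such that, under ETH, no polynomial-time algorithm has ratio $n/(\log n)^{K\log\log n}$ for all large $n$.*
3. *Under ETH, no algorithm finds an optimal plan in time $2^{o(n)}$.*

*Proof.* Given $\varphi$, round its size $m$ up to a power of two and apply Lemmas 6 and 8. If $\varphi$ is satisfiable, then $\mathrm{OPT}\le2Qm^{d\kappa}$. Otherwise, $\mathrm{OPT}\ge Qn/(4m^{d\kappa})$. Thus any ratio below

$$\frac{n}{8\,m^{2d\kappa}} \tag{2}$$

decides satisfiability.

(1) Choose a constant $\kappa$ with $2d\kappa/2^\kappa\le\varepsilon/2$. The reduction then takes polynomial time. Since $n\ge m^{2^\kappa}$, the quantity (2) is at least $n^{1-\varepsilon/2}/8$, which exceeds $n^{1-\varepsilon}$ for large $n$.

(2) Choose $\kappa=\lceil\frac12\log m\rceil$. Then $n\le2^{O(\sqrt m\log m)}$, so time polynomial in $n$ is $2^{o(m)}$. Also $\log n\ge2^\kappa\ge\sqrt m$, which gives $m\le\log^2n$ and $\kappa\le\log\log n$. Hence (2) is at least $n/\big(8(\log n)^{4d\log\log n}\big)$, and $K=4d+1$ suffices.

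(3) Here we use a simpler circuit. Let $\varphi$ have $v$ variables. Take one input for each of the $2v$ literals. Let $C$ require a true literal in every clause and in every complementary pair. This circuit has $O(m)$ nodes. It has $\mu(C)=v$ if $\varphi$ is satisfiable, and $\mu(C)\ge v+1$ otherwise. By Lemma 8, the optimum of an instance with $O(m)$ objects distinguishes the two cases. A $2^{o(n)}$-time algorithm would therefore contradict ETH. ∎

**Corollary 2.** *Theorem 3 holds for every fixed number of exits.*

*Proof.* Put the additional exits in the lower wall, with homes in the range $0\le x\le\xi_N$. The plan in Lemma 8 remains valid. Every trip still begins and ends at $x\ge0$, so each remote lift still costs at least $Q$, and the lower bound is unchanged. ∎
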